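# Learning Static Stabilizing Controllers from a Single Trajectory: A Quadratic Price for Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a stabilizing controller from one trajectory often stop when a convex relaxation of a robust control problem becomes feasible. The relaxation can become feasible much later than the problem itself, and one would like a better algorithm to remove this delay. We prove that, unless NP ⊆ BPP, this is impossible for learners that return a static state-feedback gain and probe with bounded average power. For every $\eta\in(0,1)$ we construct unstable, fully observed, single-input systems with standard Gaussian noise, together with horizons $T$ polynomial in the dimension. An inefficient stopping rule, valid for all single-input systems with this noise, certifies a stabilizing gain after $T$ steps of Gaussian probing. No polynomial-time learner can guarantee success probability $0.51$ with $T^{2-\eta}$ steps and as much input energy, even if it probes adaptively and gives no certificate. On the same systems, a linear program succeeds after $T^2$ steps.

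## 1. Introduction

Most algorithms for online linear quadratic control start from a stabilizing controller. If none is known and the system cannot be reset, one has to be learned from a single trajectory. The state of an unstable system grows exponentially during this phase, so its length matters a great deal.

Treven et al. (2021) proposed a natural procedure for this phase, called eXploration. It probes the system, builds a region of plausible models, and stops once a semi-definite program (SDP) finds a gain that stabilizes the whole region. They proved that two different SDPs become feasible at the same moment. Both, however, are only sufficient conditions. The data may determine a stabilizing gain long before either program detects it.

We ask whether *any* efficient algorithm can stop about as soon as the data allow. State feedback for a known system is computationally easy, and so is least squares, so one might expect a positive answer. We show that the answer is negative, by a polynomial margin.

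**Contributions.** We prove a computational–statistical gap for learning a static stabilizing gain under an input energy budget (Theorem 2). On explicit families of single-input systems, $T$ steps suffice without computational limits. Assuming NP ⊄ BPP, polynomial-time learners need a budget above $T^{2-\eta}$. On these families $T^2$ steps suffice in polynomial time. The comparison favors the efficient learner. The inefficient rule knows nothing about the families, uses plain Gaussian probing, and must be correct on every system. The efficient learner may be designed for the families, may probe adaptively, and may guess. To our knowledge, this is the first such gap for stabilizing fully observed linear systems.

### 1.1 Related Work

Known lower bounds for learning to stabilize are information-theoretic (Chen and Hazan, 2021; Tsiamis et al., 2022; Zeng et al., 2023). They apply equally to efficient and inefficient learners. Gaps between the two are known in supervised learning (Pitt and Valiant, 1988; Decatur et al., 1999), sparse PCA (Berthet and Rigollet, 2013) and reinforcement learning with function approximation (Kane et al., 2022). Like that of Pitt and Valiant, our lower bound fixes the form of the output and uses a worst-case assumption.

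**System Identification.** Lai and Wei (1983), Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) analyze least squares for explosive systems. We use their decomposition of the state into a free response and a smaller remainder. The regions of Treven et al. are Bayesian, whereas our benchmark needs frequentist coverage. We obtain it by testing residuals against instruments, following Anderson and Rubin (1949). The instruments are solutions of linear recurrences, a class known to have low statistical complexity (Ostrovskii, 2024).

**Controller Synthesis.** Dean et al. (2020), Umenberger et al. (2019) and van Waarde et al. (2022) give convex robust syntheses from data. The last of these is exact when all models must share a quadratic Lyapunov function, and leaves model-dependent Lyapunov functions open. For scalar systems, requiring a shared function does not lower the tolerable noise (Peregudin and Dinh, 2026). For rank-one real uncertainty and dynamic controllers of unrestricted order, synthesis is convex (Rantzer and Megretski, 1994).

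**Computational Hardness.** Blondel and Tsitsiklis (1997) proved that stabilization with bounded gains is NP-hard. Löfberg (2026) and Ahmadi et al. (2026) settled unrestricted static *output* feedback; see also Barkai and Shames (2026) and Liu (2026). Löfberg and Ahmadi et al. place small stability gadgets at separated frequencies, and our Lemma 3 is a robust variant of that idea. These results do not give a learning lower bound. In our problem the whole state is observed and the gain is unconstrained. Moreover, a reduction cannot choose the uncertainty region freely, because the trajectory generates it.

## 2. Problem Statement and Background

We consider the single-input system

$$x_{t+1}=A_*x_t+b_*u_t+w_{t+1},\qquad x_0=0, \tag{1}$$

where $x_t\in\mathbb R^d$, $u_t\in\mathbb R$, and the $w_t\sim\mathcal N(0,I)$ are independent. The pair $(A_*,b_*)$ is unknown. A gain $K\in\mathbb R^{1\times d}$ *stabilizes* $(A,b)$ if $A+bK$ has spectral radius less than one.

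A *learner* is given $d$. At each step it uses the past to select the mean and standard deviation (possibly zero) of a Gaussian input $u_t$. At some point it may stop and return a gain. *Vanilla probing* uses independent inputs $u_t\sim\mathcal N(0,1)$.

- A learner is **$\delta$-sound** if, for every $(A_*,b_*)$, the probability that it returns a non-stabilizing gain is at most $\delta$.
- It stops **within budget $H$** if it has used at most $H$ steps and $\sum_tu_t^2\le H$. For large $t$, vanilla probing for $t$ steps stays within budget $2t$ with high probability.
- It is **efficient** if it is a randomized Turing machine whose running time up to step $t$ is polynomial in $d$, $t$ and $\log(2+\max_{j\le t}\|x_j\|)$. Its choices are rational. It may read any past state or input to $j$ binary places in time at least $j$.

Our complexity assumption, NP ⊄ BPP, says that NP-complete problems have no randomized polynomial-time algorithm.

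## 3. Exact eXploration Algorithm

We first define the benchmark. After $t\ge d$ steps of vanilla probing, write
$$X=(x_0\ \cdots\ x_{t-1}),\qquad X_+=(x_1\ \cdots\ x_t),\qquad U=(u_0\ \cdots\ u_{t-1}).$$
Let $\mathcal V_t$ be the set of unit vectors $\xi+aU^\top\in\mathbb R^t$, where $a\in\mathbb R$ and $\xi$ satisfies some real recurrence $\xi_{j+d}=\sum_{\nu=0}^{d-1}c_\nu\xi_{j+\nu}$. Define the convex region

$$\Theta_t=\Big\{(A,b):\ \|(X_+-AX-bU)v\|_\infty\le10\sqrt{d\log(5t/\delta)}\ \text{ for all }v\in\mathcal V_t\Big\}. \tag{2}$$

> **Algorithm 1: Exact eXploration**
>
> **Input:** $d,\delta$
>
> **for** $t=1,2,\dots$
> 1. Play $u_{t-1}\sim\mathcal N(0,1)$ and observe $x_t$.
> 2. If $t\ge d$ and some $K$ stabilizes every system in $\Theta_t$, return such a $K$.

The test in step 2 is a semialgebraic condition, so $K$ can be selected measurably. We place no limit on the time needed to evaluate it.

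**Theorem 1.** *For every system (1) under vanilla probing, with probability at least $1-\delta$ we have $(A_*,b_*)\in\Theta_t$ for all $t\ge d$. In particular, Exact eXploration is $\delta$-sound.*

The proof is in Appendix A.

## 4. The Price of Polynomial Time

**Theorem 2.** *Fix $\eta\in(0,1)$ and $\delta\in(0,1/3)$. For an infinite set of dimensions $d$, there are horizons $T$ with $d\le T\le d^{O(1)}$ and finite families $\mathcal C_d$ of controllable systems (1). The systems have rational entries, satisfy $\|A_*\|,\|b_*\|\le T$, and have all eigenvalues in $1<|z|\le1+o(1)$. As $d\to\infty$, the following hold.*

*(a) On every system in $\mathcal C_d$, Exact eXploration returns a stabilizing gain within $T$ steps with probability at least $1-\delta-o(1)$.*

*(b) If NP ⊄ BPP, every efficient learner satisfies*
$$\liminf_{d}\ \min_{\mathcal C_d}\ \mathbb P\big(\text{it returns a stabilizing gain within budget }T^{2-\eta}\big)\le\tfrac12 .$$

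*(c) If NP ⊄ BPP, every efficient $\delta$-sound learner satisfies*
$$\liminf_{d}\ \min_{\mathcal C_d}\ \mathbb P\big(\text{it returns any gain within budget }T^{2-\eta}\big)\le2\delta .$$

*(d) There is an efficient learner that, on every system in $\mathcal C_d$, returns a stabilizing gain after $T^2$ steps of vanilla probing with probability $1-o(1)$.*

Part (b) covers every polynomial-time version of eXploration, whatever its prior, estimator, probing policy or relaxation.

**Proof Sketch:** All modes of our systems are explosive. After $T$ steps, $A_*$ is therefore known to exponential accuracy, while $b_*$ is known only to accuracy about $T^{-1/2}$. The remaining task is to stabilize a ball of input vectors.

We identify an input vector with a polynomial $\beta$ and a gain with a polynomial $\kappa$. The closed-loop characteristic polynomial is then congruent to $\kappa\beta$ modulo the open-loop one. We place two open-loop eigenvalues near $\pm i$, at distance of order $\varepsilon\approx1/T$ from the unit circle. One uncertain direction moves the corresponding closed-loop roots almost along the circle. The other uncertain directions tilt this motion, unless the gain satisfies certain linear constraints. Those constraints encode an instance of Set Splitting.

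A splitting yields a gain for which the tilt vanishes to high order. This gain tolerates errors of about $\sqrt\varepsilon$ in $b_*$, and this accuracy is reached in about $1/\varepsilon$ steps. Without a splitting, a random error of size about $\varepsilon$ defeats every fixed gain with probability nearly $1/2$. Detecting such an error takes input energy about $1/\varepsilon^2$. A learner that succeeds with less energy would thus decide Set Splitting. Full proofs are in Appendices B–D.

## 5. Discussion and Conclusions

Assuming NP ⊄ BPP, the delay of convex stopping rules cannot be removed by a better efficient algorithm. In the worst case it nearly squares the length of the experiment.

The result has four limits. First, it concerns static gains and says nothing about dynamic or time-varying controllers. Second, it measures trajectory length and input energy, rather than total quadratic cost. Some restriction on inputs is needed, since very large inputs make identification fast (Chen and Hazan, 2021). Third, it is asymptotic in the dimension and allows system norms polynomial in $d$. Fourth, part (d) shows that the exponent 2 is right for our families only. We do not determine whether other systems force a larger exponent.

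## References

- A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
- T. W. Anderson, H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 1949.
- G. Barkai, I. Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.
- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- V. Blondel, J. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.
- X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. On the sample complexity of the linear quadratic regulator. *Found. Comput. Math.*, 2020.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
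- M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 2018.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- D. Henrion, M. Šebek, V. Kučera. Positive polynomials and robust stabilization with fixed-order controllers. *IEEE TAC*, 2003.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- T. L. Lai, C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.*, 1983.
- Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
- J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
- L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing*, 1973.
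- D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.
- A. Peregudin, N. T. Dinh. Exact noise limits for bounded scalar stabilization experiments. arXiv:2609.39895, 2026.
- L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.
- A. Rantzer, A. Megretski. A convex parameterization of robustly stabilizing controllers. *IEEE TAC*, 1994.
- T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
- L. Treven, S. Curi, M. Mutný, A. Krause. Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory. *L4DC*, 2021. arXiv:2006.11022.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
- P. Turán. Über die Ableitung von Polynomen. *Compositio Math.*, 1939.
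- J. Umenberger, M. Ferizbegovic, T. Schön, H. Hjalmarsson. Robust exploration in linear quadratic reinforcement learning. *NeurIPS*, 2019.
- H. van Waarde, M. K. Camlibel, M. Mesbahi. From noisy data to feedback controllers: non-conservative design via a matrix S-lemma. *IEEE TAC*, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier. On the hardness of learning to stabilize linear systems. *CDC*, 2023.

## Contents of Appendix

- A. Proof of Theorem 1
- B. Encoding Set Splitting in Polynomials
- C. The Hard Systems
- D. Proof of Theorem 2

## Appendix A. Proof of Theorem 1

We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $\ell\ge\nu$ real polynomials of degree at most $t$ in $\nu$ variables realize at most $(8et\ell/\nu)^\nu$ sign vectors in $\{-,0,+\}^\ell$.

Fix $t\ge d$ and condition on $U$. The true residual $W=X_+-A_*X-b_*U$ has independent standard Gaussian entries.

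The coordinates of $v=\xi+aU^\top$ are polynomials of degree at most $t$ in $2d+1$ variables: $a$, the recurrence coefficients and the initial values. Apply the bound to the polynomials $v_j-j'/t$, with $0\le j<t$ and integers $|j'|\le t$. There are at most $(5t)^{9d}$ sign vectors. For each one realized in $\mathcal V_t$, choose one representative in $\mathcal V_t$. Every $v\in\mathcal V_t$ is then within $1/t$ of a representative in the maximum norm.

Let $c=5\sqrt{d\log(5t/\delta)}$. Consider the event that every row of $W$ has inner product at most $c$ in absolute value with every representative and every coordinate vector. By the Gaussian tail bound, it fails with probability at most
$$4d(5t)^{9d}e^{-c^2/2}\le\delta/(2t^2).$$
On this event, $\|Wv\|_\infty\le c+t\cdot c/t=2c$ for all $v\in\mathcal V_t$. Summing over $t$ finishes the proof. ∎

## Appendix B. Encoding Set Splitting in Polynomials

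An instance $\Phi$ consists of $n$ points and a list of triples of points. It is *splittable* if some $y\in\{\pm1\}^n$ is non-constant on every triple. Deciding this is NP-complete (Lovász, 1973). Let $m$ be the number of points plus the number of triples.

Fix an even integer $k\ge8$ with $\eta(k+3)\ge9$, and set
$$L=m^5,\qquad M=4L,\qquad N=M^2,\qquad d=N+2 .$$
From now on $m$ is sufficiently large, and constants depend only on $k$.

For a polynomial $u$, we write $\|u\|$ for the Euclidean norm of its coefficients and $[u]_f$ for its remainder modulo $f$. A polynomial is *Schur* if all its roots lie in the open unit disk. We will use

$$\|u\|\le N^{O(1)}\|uv\|\qquad\text{if }\deg u\le3N,\ \deg v\le2k,\ \|v\|\ge1. \tag{3}$$

For linear $v$, this follows by recovering the coefficients of $u$ recursively, starting from the end at which $v$ has its larger coefficient. The general case follows by factoring $v$ over $\mathbb C$.

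**Lemma 3.** *One can compute, in time polynomial in $m$, rational polynomials $p_0,\dots,p_n$ of degree at most $N$ and norm $O(1)$, all divisible by $z^{2k}$, with the following properties.*

1. *If $y$ splits $\Phi$, then $p_*=p_0+\sum_{j\ge1}y_jp_j$ is monic of degree $N$ and Schur, and $e^{-7}\le|p_*|\le e^7$ on the unit circle.*
2. *There is a constant $c_k>0$ for which the following holds. Suppose $\Phi$ is not splittable. Let $a_0,\dots,a_n$ be polynomials of degree less than $2k$, with $\alpha=\max_j\|a_j\|>0$. Suppose a polynomial $F$ satisfies*
$$\Big|F(z)-\sum_ja_j(z)p_j(z)\Big|\le c_k\,\alpha\,|z|^N\qquad\text{for }e^{0.1/M}\le|z|\le e^{2/M}.$$
*Then $F$ has a non-real root outside the closed unit disk.*

**Proof.** *Step 1: gadgets.* Let $y=(y_0,\dots,y_n)\in\mathbb C^{n+1}$. To each point $j$ and each triple $\tau$ associate, respectively, the function
$$g(v;y)=y_0\cosh6v+y_j\sinh6v,\qquad g(v;y)=y_0+\tfrac v2\sum_{j\in\tau}y_j .$$
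If $y_0=1$ and $(y_1,\dots,y_n)$ splits $\Phi$, each gadget equals $e^{\pm6v}$ or $1\pm v/2$. Its modulus then lies in $[e^{-6},e^6]$ for $|v|\le1$.

Now suppose $\Phi$ is not splittable and $\|y\|_\infty=1$. Call $j$ *undecided* if
$$e^{-3}|y_j+y_0|\le|y_j-y_0|\le e^3|y_j+y_0|.$$
Otherwise $y_0\ne0$, and $y_j/y_0$ is within $1/9$ of $1$ or of $-1$. One of the following holds:

- (i) Some undecided $j$ has $\max(|y_0|,|y_j|)\ge0.9$.
- (ii) $|y_0|\ge0.9$, and some triple has $8/3\le|\sum_{j\in\tau}y_j/y_0|\le10/3$.

Indeed, if $|y_0|<0.9$, a point with $|y_j|=1$ is undecided. If $|y_0|\ge0.9$ and no point is undecided, rounding the ratios $y_j/y_0$ to $\pm1$ leaves some triple constant.

In both cases the corresponding gadget has a zero with $1/4\le|v|\le5/6$. In case (ii) this is immediate. In case (i), solve $e^{12v}=(y_j-y_0)/(y_j+y_0)$ with $\operatorname{Im}12v\in[\pi,3\pi)$.

Let $\Omega=\{\sigma:-2<\operatorname{Re}\sigma<-0.1,\ |\operatorname{Im}\sigma|<4\}$. The functions $\sigma\mapsto g(e^\sigma;y)$ of cases (i) and (ii) lie in a compact family that does not depend on $\Phi$. Each member has a zero in $\Omega$, and none vanishes identically. By Hurwitz's theorem there is an absolute $c_0>0$ such that every holomorphic function within $c_0$ of a member on $\Omega$ has a zero in $\Omega$.

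*Step 2: frequency separation.* List the $m$ gadgets cyclically as $g_1,\dots,g_{m^2}$. Put $t_\nu=\frac14+\frac{\nu}{2m^2}$ and
$$\varphi_\nu(\zeta)=\zeta^M\Big(1-\tfrac14\big(\tfrac{\zeta+\zeta^{-1}}2-t_\nu\big)^2\Big)^L .$$
These are rational polynomials of degree $6L$ that vanish at $0$. On the unit circle $|\varphi_\nu|\le1$. Also $|\varphi_\nu\varphi_{\nu'}|\le e^{-m/64}$ there for $\nu\ne\nu'$, because $\operatorname{Re}\zeta$ is at least $1/(4m^2)$ away from $t_\nu$ or from $t_{\nu'}$. By the maximum principle, both bounds hold on the closed disk. So at each point of the disk, all but the largest $|\varphi_\nu|$ are at most $e^{-m/128}$.

Let $\tilde g_\nu$ be the Taylor polynomial of $g_\nu$ of degree $m$ in $v$, and set
$$Q_y(\zeta)=y_0+\sum_{\nu=1}^{m^2}\big(\tilde g_\nu(\varphi_\nu(\zeta);y)-y_0\big).$$
If $|\zeta|\le1$ and $\nu$ maximizes $|\varphi_\nu(\zeta)|$, then

$$Q_y(\zeta)=g_\nu(\varphi_\nu(\zeta);y)+o(1)\|y\|_\infty. \tag{4}$$

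Since $Q_y$ is linear in $y$, we can define the $p_j$ by $\sum_jy_jp_j(z)=z^NQ_y(1/z)$. They are computable in polynomial time. They are divisible by $z^{2k}$ because $\deg Q_y\le6m^6\le N-2k$, and they have norm $O(1)$ by (4). For a splitting, $Q_y(0)=1$, and (4) gives $e^{-7}\le|Q_y|\le e^7$ on the closed disk. This proves part 1.

*Step 3: proof of part 2.* Write $a=(a_0,\dots,a_n)$. Let $\zeta_*$ maximize $\|a(1/\zeta)\|_\infty$ on the arc of the upper unit semicircle where $\operatorname{Re}\zeta\in[\frac14,\frac34]$. Call the maximum $\mu$. Norms on polynomials of degree less than $2k$ are equivalent, so $\mu\ge c_k'\alpha$ for a constant $c_k'>0$.

Put $y=a(1/\zeta_*)/\mu$ and take the gadget supplied by Step 1. It occurs as $g_\nu$ for some $\nu$ with $|t_\nu-\operatorname{Re}\zeta_*|\le1/m$. Choose $\theta\in(0,\pi)\cap\frac{2\pi}M\mathbb Z$ with $\cos\theta=t_\nu+O(1/M)$.

For $\sigma\in\Omega$, let $\zeta=e^{i\theta+\sigma/M}$ and $z=1/\zeta$. The point $z$ is non-real and lies in the annulus of the statement. Moreover,
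$$\varphi_\nu(\zeta)=e^\sigma\big(1+O(L/M^2)\big),\qquad\|a(z)/\mu-y\|_\infty=O(1/m).$$
In particular, $\nu$ is the maximizing index in (4). Hence
$$\big|F(z)/(\mu z^N)-g_\nu(e^\sigma;y)\big|\le c_k/c_k'+o(1).$$
With $c_k=c_0c_k'/2$, Step 1 gives the required root. ∎

We need a version of part 2 modulo a polynomial whose roots are all unstable.

**Lemma 4.** *There is an integer $C_0\ge3$, depending only on $k$, such that the following holds with $\Lambda=N^{C_0}$ and $f_1=z^N+\Lambda$. Suppose $\Phi$ is not splittable. Let $\chi$ be real, monic and Schur of degree $d$. Let $l=l_1z+l_0$ be real with $\|l\|=1$, and let $\deg a_j<2k$. Then*
$$\Big\|\Big[\,l\,(z^2+1)^{k-2}\chi-\sum_ja_jp_j\Big]_{f_1}\Big\|>\|\chi\|/\Lambda .$$

**Proof.** Let $F=l(z^2+1)^{k-2}\chi$, and let $F_{\rm hi}$ be its part of degree at least $2k$. Since $\chi$ is Schur, its coefficients satisfy $|\chi_j|\le\binom dj$. Therefore $\|F-F_{\rm hi}\|\le N^{O(1)}$.

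The coefficients of $z^{N+2k-1}$ and $z^{N+2k-2}$ in $F$ are $l_1$ and $l_0+l_1\chi_{d-1}$. Hence $\|F_{\rm hi}\|\ge1/(d+2)$. Together with (3), this gives $\|\chi\|\le N^{C_1}\|F_{\rm hi}\|$ for an integer $C_1=C_1(k)\ge0$. Set $C_0=C_1+3$.

Let $e_0$ be the remainder in the statement, and suppose $\|e_0\|\le\|\chi\|/\Lambda$. We have
$$F=\sum_ja_jp_j+a_\infty\cdot(z^N+\Lambda)+e_0,\qquad\deg a_\infty<2k .$$
Comparing the coefficients of degree less than $2k$ gives $\Lambda\|a_\infty\|\le\|F\|+\|e_0\|=O(\|\chi\|)$. Thus
$$\|a_\infty\|+\|e_0\|=O(N^{-3})\|F_{\rm hi}\|.$$
Comparing the other coefficients now gives $\|F_{\rm hi}\|\le2\|\sum_ja_jp_j\|\le N\alpha$, where $\alpha=\max_j\|a_j\|$. So $\alpha>0$ and $\|a_\infty\|+\|e_0\|=O(N^{-2})\alpha$.

On the annulus of Lemma 3 we have $|z|^N\ge e^{M/10}\ge\Lambda$. Hence $|a_\infty f_1+e_0|=o(1)\,\alpha|z|^N$ there. By Lemma 3, $F$ has a non-real root outside the closed unit disk. None of the factors of $F$ has such a root, a contradiction. ∎

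## Appendix C. The Hard Systems

### C.1 Construction

Set
$$R=N^{-D},\qquad\varepsilon=R^k,\qquad r=\sqrt\varepsilon/R,\qquad T=1/(\varepsilon R^3).$$
We write $x\lesssim y$ if $x\le N^Cy$ for a constant $C$ that depends on $k$ but *not on $D$*. Only finitely many such constants occur. We fix an integer $D\ge6$ larger than all of them. Thus $x\lesssim R$ implies $x=o(1)$. Also $R\le d^{-5}$ and $r\le R^3$.

Define
$$f_2=z^2+1+\varepsilon,\qquad f=f_1f_2,\qquad h=z^2+1-\varepsilon,\qquad\lambda=i\sqrt{1+\varepsilon}.$$
We use two elementary facts.

**(F1)** If $\deg u\le3N$, then $\|[u]_{f_1}\|\lesssim\|u\|$ and $\|[u]_f\|\lesssim\|u\|$. Also $|u(z)|,|u'(z)|\lesssim\|u\|$ for $|z|\le|\lambda|$.

To see this, substitute $z^N=-\Lambda$ to write $u=f_1u_1+[u]_{f_1}$. Then $[u]_f=f_1[u_1]_{f_2}+[u]_{f_1}$, and $|\lambda|^{3N}\le2$.

**(F2)** If $\deg\beta<d$ and $\|\beta-z^2-1\|\le R$, then $\beta$ has an inverse modulo $f_1$ of norm $\lesssim1$.

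Indeed, $4$ divides $N$, so $-(z^N-1)/((z^2+1)(1+\Lambda))$ is a polynomial that inverts $z^2+1$. A Neumann series handles the perturbation.

Identify $\mathbb R^d$ with the real polynomials of degree less than $d$. Let $C_f$ be the matrix of multiplication by $z$ modulo $f$. Define the subspaces
$$S=\big\{s:\ \deg s<N,\ \ (z^2+1)^k\text{ divides }[p_js]_{f_1}\text{ for }j=0,\dots,n\big\},$$
$$\mathcal M=\{\gamma z+f_2s:\ \gamma\in\mathbb R,\ s\in S\}.$$
Let $\Pi_S$ and $\Pi$ be the orthogonal projectors onto them, and set

$$E=\Pi+\varepsilon(I-\Pi),\qquad A=E^{-1}C_fE,\qquad b_\beta=\sqrt\varepsilon\,E^{-1}\beta. \tag{5}$$

These matrices are rational and computable in polynomial time. For any $\varrho>0$,

$$\|b_{\beta'}-b_\beta\|\le\sqrt\varepsilon\varrho\ \Longrightarrow\ \beta'-\beta=\gamma z+f_2s+v,\quad s\in S,\quad|\gamma|,\|s\|\lesssim\varrho,\quad\|v\|\le\varepsilon\varrho. \tag{6}$$

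Here $\gamma$ is bounded by evaluating the component in $\mathcal M$ at $\lambda$, and $s$ is then bounded by (3).

Finally, draw $\psi$ uniformly from $\{1,\dots,N\}^N$ and, independently, $\gamma$ uniformly from $\{\pm\sqrt\varepsilon\}$. Put

$$s=rN^{-2}\,\Pi_S\psi,\qquad\beta=h+\gamma z+f_2s. \tag{7}$$

Then $\|s\|\le r$, fact (F2) applies to $\beta$, and

$$\|b_\beta-b_h\|\le4\varepsilon/R. \tag{8}$$

**The family $\mathcal C_d$** consists of all $(A,b_\beta)$ with $\Phi$ splittable of size $m$ and $\beta$ in the support of (7). Since $\|A\|,\|b_\beta\|\lesssim1/\varepsilon$, both norms are at most $T$. The eigenvalues of $A$ have moduli $\Lambda^{1/N}$ and $\sqrt{1+\varepsilon}$.

**Lemma 5.** *There is a linear bijection between gains $K$ and real polynomials $\kappa$ of degree less than $d$, with $\|K\|\lesssim\|\kappa\|/\sqrt\varepsilon$, such that for every $\beta$*
$$\chi_\beta(z):=\det(zI-A-b_\beta K)=f+[\kappa\beta]_f .$$
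*That is, $\chi_\beta$ is the monic polynomial of degree $d$ congruent to $\kappa\beta$ modulo $f$.*

**Proof.** Let $\langle u,v\rangle_f$ be the coefficient of $z^{d-1}$ in $[uv]_f$. This bilinear form is nondegenerate. The matrix $A+b_\beta K$ is similar to $C_f+\beta K'$, where $K'=\sqrt\varepsilon KE^{-1}$. Define $\kappa$ by $K'u=-\langle\kappa,u\rangle_f$. The norm bound follows from (F1).

Suppose $\deg u<d$ and $f(z_0)\ne0$. Modulo $f$, the element $u/(z_0-z)$ is represented by the polynomial $\big(u-fu(z_0)/f(z_0)\big)/(z_0-z)$. Its top coefficient gives

$$\langle u,(z_0-z)^{-1}\rangle_f=u(z_0)/f(z_0). \tag{9}$$

The matrix determinant lemma now yields
$$\chi_\beta(z_0)=f(z_0)\big(1-K'(z_0I-C_f)^{-1}\beta\big)=f(z_0)+[\kappa\beta]_f(z_0).\qquad∎$$

We also record a perturbation bound. Suppose $\|b'\|,\|K\|\le dT$ and $\|A'-A\|\le e^{-d^2}$. By multilinearity of the determinant, on the unit circle

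$$|\det(zI-A'-b'K)-\det(zI-A-b'K)|\le e^{O(d\log d)-d^2}=o(\varepsilon). \tag{10}$$

### C.2 Splittable instances

**Lemma 6.** *If $\Phi$ is splittable, one gain stabilizes every $(A',b')$ with $\|A'-A\|\le e^{-d^2}$ and $\|b'-b_h\|\le\sqrt\varepsilon R$.*

**Proof.** Take $\kappa=p_*$ from Lemma 3. By (6), $b'=b_\beta$ with $\beta=h+\gamma z+f_2s+v$, where $s\in S$, $|\gamma|,\|s\|\lesssim R$ and $\|v\|\le\varepsilon R$. Write $h_\gamma=h+\gamma z$. By Lemma 5,
$$\chi_\beta=h_\gamma p_*+f_2q+[p_*v]_f,\qquad q=[p_*s]_{f_1}.$$
The roots of $h_\gamma$ have modulus $\sqrt{1-\varepsilon}$, so $h_\gamma p_*$ is Schur. At $z=e^{i\theta}$,
$$h_\gamma(z)/z=(2-\varepsilon)\cos\theta+\gamma+i\varepsilon\sin\theta .$$
Consequently $\varepsilon/2\le|h_\gamma|\le3$ and $|\cos\theta|\le|h_\gamma|+|\gamma|$ on the circle.

By the definition of $S$, the polynomial $q$ is divisible by $(z^2+1)^k$. The quotient has norm $\lesssim R$ by (3). On the circle, therefore,
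$$|f_2q|\lesssim R|\cos\theta|^k\lesssim R\big(|h_\gamma|+R^k\big)\lesssim R|h_\gamma|,\qquad|[p_*v]_f|\lesssim\varepsilon R\lesssim R|h_\gamma| .$$
Thus $|\chi_\beta-h_\gamma p_*|\le\frac12|h_\gamma p_*|$. By Rouché's theorem $\chi_\beta$ is Schur, and $|\chi_\beta|\ge e^{-7}\varepsilon/4$ on the circle. By (10), a second application of Rouché's theorem allows $A'$ in place of $A$. ∎

By (8) and Lemma 6, every system in $\mathcal C_d$ is stabilizable. All its modes are unstable, so it is controllable.

### C.3 Unsplittable instances

**Lemma 7.** *If $\Phi$ is not splittable, every fixed gain $K$ stabilizes $(A,b_\beta)$ with probability at most $\frac12+\frac1N$ over the draw (7).*

**Proof.** We may assume that $K$ stabilizes at least one system in the support. Since $\chi_\beta(\lambda)=\kappa(\lambda)\beta(\lambda)$, this forces $\kappa(\lambda)\ne0$. Let $p$ be the monic polynomial of degree $N$ congruent to $\kappa$ modulo $f_1$. Define
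$$\omega=-\frac{\overline{\lambda\kappa(\lambda)}}{|\lambda\kappa(\lambda)|},\qquad\ell(s)=\operatorname{Re}\big(\omega\,[ps]_{f_1}(i)\big).$$
Neither $p$, $\omega$ nor the linear functional $\ell$ depends on the draw.

*Step 1: a necessary condition.* We show that if $\chi=\chi_\beta$ is Schur, then

$$\operatorname{sign}(\gamma)\,\big(\operatorname{Re}(\omega p(i))+\ell(s)\big)\ge-N^{C_2}\sqrt\varepsilon\,\|p\|, \tag{11}$$

where $C_2$ depends only on $k$ and not on $D$.

Put $q=[ps]_{f_1}$. The polynomial $\chi-(h+\gamma z)p-f_2q$ has degree at most $N+1$ and is divisible by $f_1$. Hence
$$\chi=(h+\gamma z)p+f_2q+uf_1$$
for a real polynomial $u$ of degree at most one.

Since $\lambda$ is purely imaginary, $|\lambda u'|\le|u(\lambda)|$. Since $1\le\lambda^N\le2$ and $\Lambda\ge2N$, we also have $|\lambda f_1'(\lambda)|\le|f_1(\lambda)|$. Using $f_2(\lambda)=0$ and $h(\lambda)=-2\varepsilon$, we get
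$$|\lambda(uf_1)'(\lambda)|\le2|(uf_1)(\lambda)|=2\,|\chi(\lambda)-(\gamma\lambda-2\varepsilon)p(\lambda)| .$$
Differentiating $\chi$ gives
$$\lambda\chi'(\lambda)=2\lambda^2(p+q)(\lambda)+\gamma\lambda p(\lambda)+\lambda(\gamma\lambda-2\varepsilon)p'(\lambda)+\lambda(uf_1)'(\lambda).$$
We have $|\gamma|=\sqrt\varepsilon$, $\lambda=i+O(\varepsilon)$ and $\|q\|\lesssim\|p\|$. So, for a constant $C$ independent of $D$,

$$|\lambda\chi'(\lambda)+2(p+q)(i)|\le2|\chi(\lambda)|+N^C\sqrt\varepsilon\|p\|. \tag{12}$$

Now use the logarithmic derivative, as in Turán (1939). Every root $z_j$ of $\chi$ has $|z_j|<|\lambda|$, so
$$\operatorname{Re}\frac{\lambda\chi'(\lambda)}{\chi(\lambda)}=\sum_j\operatorname{Re}\frac\lambda{\lambda-z_j}>\frac d2\ge2 .$$
Combining this with (12) yields
$$\operatorname{Re}\Big(-2(p+q)(i)\,\frac{\overline{\chi(\lambda)}}{|\chi(\lambda)|}\Big)\ge-N^C\sqrt\varepsilon\|p\| .$$
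Finally, $\chi(\lambda)=\kappa(\lambda)(\gamma\lambda-2\varepsilon)$. Hence $-\overline{\chi(\lambda)}/|\chi(\lambda)|=\operatorname{sign}(\gamma)\,\omega+O(\sqrt\varepsilon)$, and (11) follows.

*Step 2: $\ell$ is not small on $S$.* Write the norm of $\ell$ restricted to $S$ as $\vartheta\|p\|$. We show that $1\lesssim\vartheta$.

Work modulo $f_1$, with the form $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{f_1}$ that extracts the coefficient of $z^{N-1}$. For polynomials of degree less than $N$, it equals $\sum_ju_jv_{N-1-j}$. So it identifies this space isometrically with its dual.

The polynomials of degree less than $N$ divisible by $(z^2+1)^k$ have annihilator $\{a/(z^2+1)^k:\deg a<2k\}$. Indeed, these elements annihilate them by a degree count, and the dimensions agree. The annihilator of $S$ is therefore
$$S^\perp=\Big\{\sum_ja_jp_j/(z^2+1)^k:\ \deg a_j<2k\Big\}.$$
Apply (9) with $f_1$ in place of $f$. Since $f_1(i)=1+\Lambda$ and $(i-z)^{-1}=-(z+i)/(z^2+1)$, we obtain
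$$\ell(s)=-(1+\Lambda)\Big\langle s,\frac{lp}{z^2+1}\Big\rangle,\qquad l=(\operatorname{Re}\omega)z-\operatorname{Im}\omega,\qquad\|l\|=1 .$$
So $lp/(z^2+1)$ is within $\vartheta\|p\|$ of $S^\perp$. Multiplying by $(z^2+1)^k$, we find $a_j$ of degree less than $2k$ with

$$\Big\|\Big[\,l(z^2+1)^{k-1}p-\sum_ja_jp_j\Big]_{f_1}\Big\|\lesssim\vartheta\|p\|. \tag{13}$$

Fix a $\beta$ in the support for which $\chi=\chi_\beta$ is Schur. We have $\chi\equiv\beta p\pmod{f_1}$, so
$$\|[\chi-(z^2+1)p]_{f_1}\|\lesssim r\|p\|.$$
Moreover $p=f_1+[\beta^{-1}\chi]_{f_1}$ and $\|\chi\|\ge1$, so $\|p\|\lesssim\|\chi\|$ by (F2). Replace one factor $(z^2+1)p$ by $\chi$ in (13). The remainder in Lemma 4 is then $\lesssim(\vartheta+r)\|\chi\|$, and that lemma gives $1\lesssim\vartheta+r$. Since $r\le R$, we conclude that $1\lesssim\vartheta$.

*Step 3: anti-concentration.* The linear function $\psi\mapsto\ell(rN^{-2}\Pi_S\psi)$ has a coefficient of absolute value at least $rN^{-5/2}\vartheta\|p\|$. Because $r=\sqrt\varepsilon/R$, our choice of $D$ makes this larger than $2N^{C_2}\sqrt\varepsilon\|p\|$.

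Condition on the other coordinates of $\psi$. At most one of the $N$ values of the remaining coordinate gives
$$|\operatorname{Re}(\omega p(i))+\ell(s)|\le N^{C_2}\sqrt\varepsilon\|p\|.$$
For every other value, one of the two signs of $\gamma$ violates (11). ∎

## Appendix D. Proof of Theorem 2

### D.1 What the trajectory reveals

Let $\mathcal H\subset\mathbb R^t$ be the $d$-dimensional solution space of the recurrence with characteristic polynomial $f$. Let $P$ be the orthogonal projector onto $\mathcal H+\mathbb RU^\top$.

**Lemma 8.** *Run vanilla probing on a system in $\mathcal C_d$ for $t\in\{T,T^2\}$ steps. With probability $1-o(1)$, uniformly over $\mathcal C_d$, all $\Delta_A\in\mathbb R^{d\times d}$ and $\Delta_b\in\mathbb R^d$ satisfy*
$$\|(\Delta_AX+\Delta_bU)P\|_F\ge e^{d^3}\|\Delta_A\|_F+\tfrac13\sqrt t\,\|\Delta_b\| .$$

**Proof.** The roots $\lambda_1,\dots,\lambda_d$ of $f$ have moduli in $[\sqrt{1+\varepsilon},2]$ and are at least $1/N$ apart. Let $V=(\lambda_j^\nu)_{j,\,0\le\nu<d}$ and $G=VE$. Then $GAG^{-1}=\operatorname{diag}(\lambda_j)$. By Lagrange interpolation, $V$, $G$ and their inverses have norm $e^{O(d\log d)}$.

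For the analysis, continue the probing forever. Put $v_\nu=b_*u_{\nu-1}+w_\nu$ and write
$$x_j=A^j\xi-y_j,\qquad\xi=\sum_{\nu\ge1}A^{-\nu}v_\nu,\qquad y_j=\sum_{\nu\ge1}A^{-\nu}v_{j+\nu}.$$
Accordingly, $X=X^\circ-Y$. The rows of $X^\circ$ lie in $\mathcal H$ by the Cayley–Hamilton theorem. Since $t$ and $1/\varepsilon$ are polynomial in $d$, we have $\mathbb E\|Y\|_F\le e^{O(d\log d)}$. So $\|Y\|_F\le e^{d^2}$ with probability $1-o(1)$.

Each row of $G$ has norm at least $\varepsilon$. The variable $\lambda_j(G\xi)_j$ equals $(Gw_1)_j$ plus a term independent of $w_1$. By Gaussian anti-concentration, $|(G\xi)_j|\ge\varepsilon/d^2$ for all $j$ with probability $1-O(1/d)$.

The last $d$ columns of $X^\circ$ form the matrix $G^{-1}\operatorname{diag}\big(\lambda_j^{t-d}(G\xi)_j\big)V$. Since $\varepsilon t\ge R^{-3}\ge d^{15}$,
$$\sigma_{\min}(X^\circ)\ge(1+\varepsilon)^{(t-d)/2}e^{-O(d\log d)}\ge e^{2d^3}.$$

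The space $\mathcal H$ is deterministic and $d=o(t)$. So with probability $1-o(1)$, we have $\|U\|\ge\frac23\sqrt t$, and the projection of $U$ onto $\mathcal H$ has norm at most $\|U\|/2$. On these events,
$$\|\Delta_AX^\circ+\Delta_bU\|_F\ge\tfrac12\big(\|\Delta_AX^\circ\|_F+\|\Delta_b\|\,\|U\|\big).$$
The lemma follows from $(\Delta_AX+\Delta_bU)P=\Delta_AX^\circ+\Delta_bU-\Delta_AYP$. ∎

### D.2 Proof of (a)

Work on the events of Theorem 1 and Lemma 8, with $t=T$. Let $(A',b')\in\Theta_T$, and let $(\Delta_A,\Delta_b)$ be its difference from the true system. Every unit vector in the range of $P$ belongs to $\mathcal V_T$. Applying (2) to both systems gives
$$\|(\Delta_AX+\Delta_bU)P\|_F\le20(d+1)\sqrt{d\log(5T/\delta)}\le d^2 .$$
By Lemma 8 and (8),
$$\|A'-A\|\le e^{-d^2},\qquad\|b'-b_h\|\le3d^2\sqrt\varepsilon R^{3/2}+4\varepsilon/R\le\sqrt\varepsilon R .$$
By Lemma 6, one gain stabilizes all of $\Theta_T$. So the algorithm stops by time $T$. Its output stabilizes the true system, which lies in every $\Theta_t$. ∎

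### D.3 Proof of (b) and (c)

Let $H=T^{2-\eta}$ and fix an efficient learner.

*The learner cannot detect $\beta$.* Truncate the interaction just before it would exceed budget $2H$. Let $\mathbb P_\beta$ be the law of the truncated interaction on $(A,b_\beta)$, including the learner's coins. By the chain rule and (8),
$$\operatorname{KL}(\mathbb P_\beta\,\|\,\mathbb P_h)=\tfrac12\|b_\beta-b_h\|^2\,\mathbb E_\beta\sum_tu_t^2\le\frac{16H\varepsilon^2}{R^2}=16R^{\eta(k+3)-8}\le16R .$$
By Pinsker's inequality, the total variation distance is $o(1)$, uniformly on the support of (7).

Let $O$ be the event that the learner returns a gain $K$ within budget $2H$. Suppose $\Phi$ is not splittable. Under $\mathbb P_h$ the output does not depend on the draw of $\beta$. Averaging over that draw and applying Lemma 7 gives

$$\operatorname{avg}_\beta\ \mathbb P_\beta\big(O\text{ and }K\text{ stabilizes }(A,b_\beta)\big)\le\tfrac12\mathbb P_h(O)+o(1). \tag{14}$$

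In particular, the left side is at most $\frac12+o(1)$. If the learner is $\delta$-sound, the left side is at least $\mathbb P_h(O)-\delta-o(1)$. In that case

$$\operatorname{avg}_\beta\ \mathbb P_\beta(O)\le2\delta+o(1). \tag{15}$$

*The reduction.* Given $\Phi$, compute (5), draw $\beta$ from (7), and simulate the learner on $(A,b_\beta)$ for at most $H$ steps. Track the input energy to within $1$, and abort when the tracked value exceeds $3H/2$. For (b), accept if the learner returns a stabilizing gain. Stability of a rational matrix can be checked in polynomial time through the Lyapunov equation. For (c), accept if the learner returns any gain.

The simulation takes polynomial time, apart from an event of probability $o(1)$. Indeed, $H$ is polynomial in $m$, and with probability $1-o(1)$ the logarithms of all state norms are polynomially bounded. Each observation is a rational affine combination of the underlying Gaussians, with coefficients of polynomial bit length. Sampling those Gaussians to polynomially many bits therefore determines every requested digit, unless an observation lies extremely close to a rounding boundary. Each observation is either a known rational or has conditional density at most $2^{\operatorname{poly}(m)}$. With sufficient polynomial precision, the exceptional event has probability $o(1)$.

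Suppose the lower limit in (b) exceeds $\frac12$. Then all sufficiently large splittable instances are accepted with probability at least $\frac12+c$, for a constant $c>0$. By (14), unsplittable instances are accepted with probability at most $\frac12+o(1)$. Repeating the test decides Set Splitting in BPP, so NP ⊆ BPP. The same argument with (15) and the threshold $2\delta$ proves (c). ∎

### D.4 Proof of (d)

*Estimation.* Probe for $t=T^2$ steps, and let $(\hat A,\hat b)$ minimize $\|(X_+-\hat AX-\hat bU)P\|_F$. The learner can compute $P$, because $f$ depends only on $d$ and $\eta$. It may first round the data to $t$ binary places. In Lemma 8 this changes $Y$ and $U$ negligibly, and it changes $W$ negligibly as well.

The estimation error satisfies $\|(\Delta_AX+\Delta_bU)P\|_F\le\|WP\|_F$. Since $P$ is independent of $W$, this is at most $d^2$ with probability $1-o(1)$. By Lemma 8,
$$\|\hat A-A\|\le e^{-d^2},\qquad\|\hat b-b_*\|_1\le3d^{5/2}/T\le\varepsilon R^2 .$$

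*Synthesis.* We use a positive-real condition of the kind studied by Henrion et al. (2003). Let $\mathcal B$ be the set of $2d$ vertices of the $\ell_1$-ball with center $\hat b$ and radius $\varepsilon R^2$. Let $\mathcal Z$ be a set of polynomially many rational points of the unit circle, with angular gaps at most $\iota=\varepsilon/d^3$. Return any $K$ satisfying

$$\|K\|_\infty\le T,\qquad\operatorname{Re}\big(z^{-d}\det(zI-\hat A-b'K)\big)\ge\varepsilon/4\quad\text{for all }b'\in\mathcal B,\ z\in\mathcal Z. \tag{16}$$

The determinant is affine in $K$, so (16) is a linear program of polynomial size.

*Every solution stabilizes.* For fixed $b'\in\mathcal B$, the real part in (16) is a trigonometric polynomial of degree at most $d$ and mean $1$. Let $\mu$ be its maximum absolute value. By Bernstein's inequality, it is at least $\varepsilon/4-d\iota\mu$ on the whole circle.

A nonnegative trigonometric polynomial of degree at most $d$ is bounded by $2d+1$ times its mean. So $\mu\le(2d+1)(1+d\iota\mu)$, which gives $\mu\le5d$. The real part is therefore at least $\varepsilon/8$ everywhere on the circle.

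The determinant is also affine in $b'$, so the same bound holds for $b_*$. By (10), the real part stays positive when $A$ replaces $\hat A$. By the argument principle, $K$ stabilizes $(A,b_*)$.

*A solution exists.* Let $b_*=b_\beta$, with $\beta=h+\gamma z+f_2s$ as in (7). Using (F2), set
$$\kappa_1=-[z^Ns\beta^{-1}]_{f_1},\qquad\kappa=z^N+f_2\kappa_1 .$$
Then $\|\kappa\|\lesssim1$ and $\kappa\beta\equiv z^N(h+\gamma z)\pmod f$. The corresponding gain has norm at most $T$.

Every $b'=b_{\beta'}\in\mathcal B$ is within $2\varepsilon R^2$ of $b_*$. By (6),
$$\beta'=\beta+\gamma'z+f_2s'+v,\qquad|\gamma'|,\|s'\|\lesssim\sqrt\varepsilon R^2,\qquad\|v\|\le\varepsilon R^2.$$
Lemma 5 gives
$$\chi_{\beta'}=z^N\big(h+(\gamma+\gamma')z\big)+f_2\,[\gamma'z\kappa_1+\kappa s']_{f_1}+[\kappa v]_f .$$
Let $z=e^{i\theta}$ and $c=\cos\theta$. Since $|\gamma+\gamma'|\le1.1\sqrt\varepsilon$, the first term contributes
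$$\varepsilon+(\gamma+\gamma')c+2(1-\varepsilon)c^2\ \ge\ \varepsilon/2+c^2$$
to $\operatorname{Re}(z^{-d}\chi_{\beta'})$. The other two terms have modulus
$$\lesssim(|c|+\varepsilon)\sqrt\varepsilon R^2+\varepsilon R^2\lesssim R^2(\varepsilon+c^2).$$
So $\operatorname{Re}(z^{-d}\chi_{\beta'})\ge\varepsilon/3$ on the circle. By (10), this gain satisfies (16). ∎
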